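\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Dm}{\mathcal D_m}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\ball}{\overline B}
\newcommand{\clk}{\mathsf c}

\title{\textbf{LATCH: Polynomial-Time Private LSR Retrieval, with Backward Error Near-Optimal under LWE up to Horizon $n^{2/5}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

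\begin{document}
\maketitle

\begin{abstract}
Retrieval from a dense associative memory with log-sum-ReLU (LSR) energy repeatedly averages the records in a ball. We study how accurately the endpoint of $T$ such steps can be released under $(\varepsilon,\delta)$-differential privacy in polynomial time. Accuracy is measured by backward error: the output must end a retrieval in which every ball and every average is perturbed by at most a fraction $\alpha$ of the radius. For any bank in $\R^d$ with $m$ records within half a radius of the query, our mechanism LATCH achieves $\E\alpha^2=\widetilde O((d+\min\{T,\varepsilon m\})/(\varepsilon m)^2)$, whereas perturbing each iterate gives order $dT/(\varepsilon m)^2$. Our main result is that the term $T$ is a price of efficient computation. Assume that Learning with Errors (LWE) is hard, fix $\varepsilon$, and let $d$ and $T\le m^{2/5}$ be positive powers of $m$. Then every polynomial-time private mechanism has worst-case $\E\alpha^2\ge T/m^{2+o(1)}$ on banks of $n=2m$ records. In contrast, an inefficient mechanism achieves $\widetilde O(d^2/m^2)$. In this range, for $d\le m^{2-\Omega(1)}$ and $\delta=n^{-2}$, the optimal polynomial-time risk under LWE is $(d+T)/m^{2\pm o(1)}$.
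\end{abstract}

\section{Introduction}

Dense associative memories store records in an energy landscape and answer a query by descending it \citep{krotov,ramsauer}. For the log-sum-ReLU (LSR) energy of \citet{hoover}, one step replaces the state by the average of the records within distance $r$. This is mean shift with a flat kernel \citep{cheng}. When the records are sensitive, the answer should satisfy differential privacy (DP) \citep{dmns}. The hard boundary of the ball makes this difficult, because one record can decide whether a large group enters the next average.

\citet{qu} identified this boundary instability and proposed BRACE, which releases a corrected and perturbed state at each of $T$ steps. Their work leaves two matters open. The first is accuracy. Their minimax rates, $r^2$ and $T^2r^2$, do not improve with the amount of data, and returning the query unchanged also attains them. Even on favorable banks of $n$ records, the noise added by BRACE has mean squared norm at least of order $dTr^2/(\varepsilon n)^2$. The second is computation. BRACE calibrates its noise by a search over banks and retrieval branches for which no polynomial bound is given, and the authors name efficiency as future work.

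A user of a memory usually needs only the final state. Privacy composition charges for every step, so one may hope that hiding the intermediate states removes the dependence on $T$. Hiding them does amplify privacy for contractive iterations \citep{feldman}. For general nonconvex losses, \citet{annamalai} showed that it does not help DP-SGD, but this says nothing about other mechanisms. The closest private mean shift method, due to \citet{bhattacharjee}, perturbs each iterate and assumes a smooth density with separated modes. We therefore ask:

\textit{How accurately can a polynomial-time private mechanism return the endpoint of LSR retrieval on an arbitrary well-supported bank, and must it pay for the steps that it does not release?}

We measure accuracy by backward error, because the distance to the clean endpoint need not vanish on any scale of data (Section~\ref{sec:challenges}). Let $m$ be a lower bound on the number of records near the query. Our contributions are as follows.
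\begin{enumerate}
\item We propose \textbf{LATCH} (\textbf{L}atent \textbf{A}veraging with \textbf{T}hresholded \textbf{C}orrelated noise and \textbf{H}ysteresis). It runs in polynomial time and has mean squared backward error $\widetilde O((d+\min\{T,\varepsilon m\})/(\varepsilon m)^2)$. Dimension and horizon add, and no smoothness or margin condition is needed.
\item Under the Learning with Errors (LWE) assumption, we prove that every polynomial-time private mechanism has risk at least $T/m^{2+o(1)}$. Here $\varepsilon$ is fixed, and $d$ and $T\le m^{2/5}$ are positive powers of $m$. For $d\le m^{2-\Omega(1)}$ and $\delta=n^{-2}$, this makes LATCH optimal among efficient mechanisms up to a factor $m^{o(1)}$.
\item We show that this obstruction is computational. The inverse sensitivity mechanism \citep{mcsherry,asi} has risk $\widetilde O(d^2/(\varepsilon m)^2)$, with only logarithmic dependence on $T$.
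\end{enumerate}

Thus, under LWE and for $d^2m^{\Omega(1)}\le T\le m^{2/5}$, there is an accuracy that can be reached efficiently, and can be reached privately, but cannot be reached by a mechanism that is both. Cryptographic barriers to privacy are known for large outputs, such as synthetic data \citep{dnrrv}, answers to many queries \citep{ullman}, and coresets \citep{ghazi}. There are also query lower bounds for privatizing black-box functions \citep{linder}. In our problem the input is an explicit point set, the output is one point, and the iteration is ordinary mean shift.

\section{Preliminaries and Problem Setup}

The private bank is $D=(X_1,\ldots,X_n)\in(\R^d)^n$. The query $q$, radius $r$, horizon $T$, and an integer $1\le m\le n$ are public. Norms are Euclidean, $\ball(y,r)$ is a closed ball, and $C$ is an absolute constant that may change between uses. The notation $\widetilde O$ hides powers of $\log(nT/\delta)$.

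The LSR energy is $-\log\sum_i(r^2-\|X_i-y\|^2)_+$. For a region $\Omega\subseteq\R^d$, called a \emph{gate}, let $\Phi_D(y;\Omega)$ be the average of the records in $\Omega$, or $y$ if there are none. The clean trajectory is
\[
z_0=q,\qquad z_t=\Phi_D\bigl(z_{t-1};\ball(z_{t-1},r)\bigr).
\]
Let $\Dm$ be the class of banks with at least $m$ records in $\ball(q,r/2)$.

\begin{definition}[Differential privacy \citep{dmns}]
A mechanism $M$ with values in $\R^d$ is $(\varepsilon,\delta)$-DP if
$\mathbb P\{M(D)\in A\}\le e^\varepsilon\mathbb P\{M(D')\in A\}+\delta$
for all measurable $A$ and all banks $D,D'$ that differ in one record.
\end{definition}

Privacy is required on all banks, and accuracy on $\Dm$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. A mechanism is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in $T$ and in the bit length of its input.

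\begin{assumption}[LWE with polynomial modulus \citep{regev,blprs}]
\label{ass:lwe}
Let $Q=Q(\lambda)$ be any power of two bounded by a polynomial in $\lambda$. Draw $\mathbf z$ uniformly from $\mathbb Z_Q^\lambda$. A sample is $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e)\in\mathbb Z_Q^{\lambda+1}$, where $\mathbf a$ is uniform and $e$ is a discrete Gaussian of width $2\sqrt\lambda$ truncated to $[-\lambda,\lambda]$. Polynomial-size circuits distinguish polynomially many samples from uniform vectors with advantage smaller than every inverse polynomial in $\lambda$.
\end{assumption}

\section{Challenges in Private Retrieval: Measuring Accuracy}
\label{sec:challenges}

\subsection{Backward Error}

Following the practice of numerical analysis for unstable problems, we ask how much the computation must be perturbed to produce a given output.

\begin{definition}[Backward error and risk]
\label{def:backward}
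For $0<\alpha\le1$, a sequence $y_0=q,y_1,\ldots,y_T$ is an \emph{$\alpha$-trajectory} of $D$ if there are gates $\Omega_1,\ldots,\Omega_T$ such that
\[
\ball(y_{t-1},(1-\alpha)r)\subseteq\Omega_t\subseteq\ball(y_{t-1},(1+\alpha)r),
\qquad
\|y_t-\Phi_D(y_{t-1};\Omega_t)\|\le\alpha r .
\]
Let $\err_D(y)$ be the infimum of those $\alpha$ for which some $\alpha$-trajectory ends at $y$, and let it be $1$ if there is none. The risk of a mechanism is
\[
\Risk(M)=\sup_{D\in\Dm}\E\bigl[\err_D(M(D))^2\bigr].
\]
\end{definition}

The mechanism need not find or release the trajectory that certifies its output. The function $\err_D$ is $(1/r)$-Lipschitz, and it vanishes at $z_T$.

\subsection{Relation to Forward Error}

\begin{proposition}[Forward error]
\label{prop:forward}
\textup{(i)} Let $n=2m$ and $T\ge2$. Every $(\varepsilon,\delta)$-DP mechanism satisfies
\[
\sup_{D\in\Dm}\E\|M(D)-z_T\|^2\ge\frac{(1-\delta)r^2}{16(1+e^\varepsilon)}.
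\]
\textup{(ii)} Let $0<\alpha\le1/2$, and suppose that $\bigl|\|X_i-z_t\|-r\bigr|>2\alpha r$ for all $i$ and all $t<T$. If $\err_D(y)<\alpha$, then $\|y-z_T\|\le r\,\err_D(y)$.
\end{proposition}

Thus no amount of data makes the worst-case forward error small. On banks that avoid the boundary, backward error controls forward error.

\section{Proposed Method: LATCH}
\label{sec:method}

LATCH keeps its centers hidden. It randomizes the membership decisions, and adds $d$-dimensional noise only once. Set
\[
\rho=\Bigl(\sqrt{\log(2/\delta)+\varepsilon}-\sqrt{\log(2/\delta)}\Bigr)^2,\qquad
H=\min\{T,\lceil m\sqrt\rho\,\rceil\},
\]
\[
\Lambda=\log\frac{16n^4}{\delta},\qquad
\sigma=\frac{16}{m}\sqrt{\frac H\rho},\qquad
h=\sigma\sqrt{2\Lambda}.
\]
Let $K(x,x')=\exp(-\|x-x'\|^2/(2r^2))$, and let $k_0=e^{-1/2}$ be its value at distance $r$. If $h>1/100$, release $q$. Otherwise start from $\mu_0=q$ and $S_0=\varnothing$, and repeat Steps~1--4 for $t=1,\ldots,H$. The variables $\gamma_t,\gamma_t'$ are independent standard Gaussians.

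\medskip\noindent\textbf{Step 1: Perturb the similarities.}
Draw a fresh centered Gaussian process $G_t$ with covariance $K$ at the locations of the records. Set $U_t(x)=K(x,\mu_{t-1})+\sigma G_t(x)$.

\medskip\noindent\textbf{Step 2: Update the active set with hysteresis.}
Set
\[
S_t=\{i:U_t(X_i)\ge k_0+h\}\cup\{i\in S_{t-1}:U_t(X_i)>k_0-h\}.
\]

\noindent\textbf{Step 3: Test the size.}
If $|S_t|/m+\sigma\gamma_t<1/2$, release $q$ and stop.

\medskip\noindent\textbf{Step 4: Average and test the movement.}
Let $\mu_t$ be the average of $(X_i)_{i\in S_t}$, or $\mu_{t-1}$ if $S_t=\varnothing$. If $\|\mu_t-\mu_{t-1}\|/r+\sigma\gamma_t'\le2h$, go to Step~5 with $\mu=\mu_{t-1}$. Otherwise, if $t=H$, go to Step~5 with $\mu=\mu_H$.

\medskip\noindent\textbf{Step 5: Release.}
Release $Y=\mu+\xi$, where $\xi\sim\mathcal N\bigl(0,(r^2\sigma^2/H)I_d\bigr)$.

\begin{remark}[Noise, hysteresis, and precision]
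\textbf{Noise.} Step~1 is the functional Gaussian mechanism of \citet{hall}. Each record reads its membership from a common noisy signal, as in the billboard technique of \citet{hsu}. The noise seen by one record does not grow with $d$, as in private generalized linear models \citep{song}.

\textbf{Hysteresis.} With high probability, a record changes status only if it is on the corresponding side of the true boundary. Noise therefore never undoes progress, and this bounds the number of rounds. Gain thresholds play a similar role in private best-response dynamics \citep{rogers}.

\textbf{Precision.} Each random branch compares a Gaussian of standard deviation $\sigma\ge1/n$ with a threshold. Round $Y$ to a grid of mesh $r/(nd)$. Polynomially many bits then reproduce its law up to exponentially small total variation. For inverse-polynomial $\delta$, running with $\delta/2$ absorbs this error.
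\end{remark}

\section{Theoretical Results}

\subsection{Privacy and Risk of LATCH}

\begin{theorem}[Guarantees of LATCH]
\label{thm:latch}
LATCH is $(\varepsilon,\delta)$-DP and uses $O(n^2d+n^3)$ arithmetic operations. For all $d$, $T$, and $m\le n$,
\[
\Risk(\mathrm{LATCH})\le C\,\frac{d+\Lambda H}{\rho m^2}
=\widetilde O\!\left(\frac{d+\min\{T,\varepsilon m\}}{\varepsilon^2m^2}\right).
\]
\end{theorem}

\subsection{Risk with Unlimited Computation}

For lower bounds we use the \emph{polynomial regime}: $\varepsilon$ and the exponents $a,\tau>0$ are fixed, $r=1$, $q=0$, and
\begin{equation}
n=2m,\qquad d=\lceil m^a\rceil,\qquad T=\lceil m^\tau\rceil,\qquad m\to\infty .
\label{eq:regime}
\end{equation}
The next result is a benchmark obtained from known tools.

\begin{proposition}[Unrestricted mechanisms]
\label{prop:unrestricted}
\textup{(i)} For all $d$, $T$, and $m\le n$, some $(\varepsilon,0)$-DP mechanism has risk at most $Cd^2\log^2(3Tm)/(\varepsilon m)^2$.

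\textup{(ii)} In regime \eqref{eq:regime} with $a<2$ and $\delta=n^{-2}$, every $(\varepsilon,\delta)$-DP mechanism has risk $\Omega(d/m^2)$.
\end{proposition}

\subsection{Risk in Polynomial Time}

\begin{theorem}[Computational price of the horizon]
\label{thm:hard}
Suppose Assumption~\ref{ass:lwe} holds. In regime \eqref{eq:regime}, let $M$ be an efficient $(\varepsilon,\delta)$-DP mechanism, where $\delta\le1/2$ may depend on $m$. For every $\gamma>0$ and all sufficiently large $m$,
\[
\Risk(M)\ge\frac{\min\{T,m^{2/5}\}}{m^{2+\gamma}} .
\]
\end{theorem}

Theorem~\ref{thm:latch}, Proposition~\ref{prop:unrestricted}, and Theorem~\ref{thm:hard} immediately give the following.

\begin{corollary}[Optimality and separation]
Consider regime \eqref{eq:regime} with $a<2$ and $\delta=n^{-2}$.

\textup{(i)} Under Assumption~\ref{ass:lwe}, if $\tau\le2/5$, then LATCH has risk at most $(d+T)/m^{2-o(1)}$, and every efficient private mechanism has risk at least $(d+T)/m^{2+o(1)}$.

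\textup{(ii)} Under Assumption~\ref{ass:lwe}, if $2a<\tau\le2/5$, then the risk of every efficient private mechanism exceeds the unrestricted minimax risk by a factor of at least $m^{\tau-2a-o(1)}$.

\textup{(iii)} Unconditionally, if $a\ge\min\{\tau,1\}$, then LATCH is minimax optimal among all private mechanisms up to logarithmic factors.
\end{corollary}

\begin{remark}[Why hiding the states does not help]
The proof of Theorem~\ref{thm:hard} has two parts.

\textbf{Simulation.} We build a bank on which every accurate trajectory executes a small-memory program. The program makes about $N$ approximate counting queries to $N\approx T$ private bits. The bank behaves like a symmetric threshold network with resettable modules, an idea used for Hopfield networks by \citet{orponen}.

\textbf{Encrypted reconstruction.} The answers would permit the Fourier reconstruction attack of \citet{dy}, which builds on \citet{dinur}. But the endpoint is too short to hold the reconstructed bits. If the program reconstructs a few known bits, the mechanism can falsify exactly those. We therefore encrypt the choice of four linear functionals of the answers, and the program evaluates them homomorphically. An efficient mechanism cannot adapt one result to the other three choices. This no-signaling principle comes from delegated computation \citep{abor,krr}. It lets us chain the parallelogram identity along the fast Fourier transform and recover Parseval's bound in expectation, although no run reveals more than four values.
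\end{remark}

\section{Conclusion and Limitation}

Under LWE, and for horizons up to $m^{2/5}$ in the polynomial regime, efficient private LSR retrieval has mean squared backward error $(d+T)/m^2$ up to subpolynomial factors. The first term is the statistical cost of one mean. The second is a cost of efficient computation whenever $T$ is polynomially larger than $d^2$.

Several restrictions matter. LATCH releases one endpoint for one query, whereas BRACE releases the whole trajectory. The hard banks are artificial. They contain repeated records, and the proof uses the fact that a gate, being a region, cannot separate identical records. For $T>m^{2/5}$ and $d\ll\min\{T,m\}$, our polynomial-time bounds do not match. For $T\gg d$, the unrestricted risk is located only between $d/m^2$ and $\widetilde O(\min\{d^2,T\}/m^2)$. The constants in LATCH are not optimized, and we report no experiments.

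\appendix

\bigskip\noindent The appendices contain all proofs. By rescaling, we take $r=1$.

\section{Proof of Proposition~\ref{prop:forward}}

\begin{proof}
(i) Work on a line through $q=0$. Place $m-1$ records at $0$, one at $x\in\{0,1/2\}$, and $m$ at $1+1/(4m)$. Both banks lie in $\Dm$. For $x=0$, the trajectory stays at $0$. For $x=1/2$, we have $z_1=1/(2m)$, and every later gate contains all records. Hence $z_T=1/2+3/(8m)$.

Let $p$ be the larger of the two probabilities that the forward error is at least $1/4$. Applying DP to the event $\|M(D)\|<1/4$ gives $1-p\le e^\varepsilon p+\delta$, which proves the bound.

(ii) Take an $\alpha'$-trajectory ending at $y$, with $\alpha'\le\alpha$. If $\|y_{t-1}-z_{t-1}\|\le\alpha'$, then $\Omega_t$ lies between the balls of radii $1\pm2\alpha'$ about $z_{t-1}$. It therefore contains the same records as the clean gate, so $\|y_t-z_t\|\le\alpha'$. Induct on $t$ and let $\alpha'\downarrow\err_D(y)$.
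\end{proof}

\section{Proof of Theorem~\ref{thm:latch}}

\begin{proof}
If $h>1/100$, the output is constant, and the risk is at most $1\le10^4h^2$. So assume $h\le1/100$, which implies $m\ge1600$. Forming and factoring the kernel matrix costs $O(n^2d+n^3)$. Each of the $H\le n$ rounds costs $O(n^2+nd)$.

\medskip\noindent\textbf{Small noise.}
The function $R\mapsto e^{-R^2/2}$ has slope at most $-1/2$ on $[0.96,1.04]$. Hence, if $|\sigma G_t(x)|\le h$ and $R=\|x-\mu_{t-1}\|$, then
\begin{align}
U_t(x)>k_0-h&\ \Rightarrow\ R\le1+4h,&
R\le1-4h&\ \Rightarrow\ U_t(x)\ge k_0+h,\label{eq:gate}\\
U_t(x)\ge k_0+h&\ \Rightarrow\ R\le1,&
U_t(x)\le k_0-h&\ \Rightarrow\ R\ge1.\label{eq:hyst}
\end{align}
Fix at most $n+1$ locations that include the records. Call a run \emph{quiet} if $\sigma G_t$ at these locations, $\sigma\gamma_t$, and $\sigma\gamma_t'$ are all at most $h$ in absolute value. There are at most $4n^2$ such variables, so
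\begin{equation}
\mathbb P(\text{not quiet})\le8n^2e^{-\Lambda}=\delta/(2n^2).
\label{eq:quiet}
\end{equation}

\noindent\textbf{Privacy.}
Let $D,D'$ differ at index $j$. Consider the transcript consisting of each $U_t$ at the distinct locations in $D\cup D'$, the noisy statistics in Steps~3 and~4, and $Y$. The stopping decisions are functions of this transcript. Given its past, the internal states $(S_t,\mu_t)$ under $D$ and $(S_t',\mu_t')$ under $D'$ are determined. The next block is Gaussian with the same nonsingular covariance under both banks. Let $u_b$ be the whitened difference of the two means of block $b$. Under $D$, the log-likelihood ratio is
\[
\mathcal L=\sum_b\bigl(\langle u_b,Z_b\rangle+\|u_b\|^2/2\bigr),
\]
where $Z_b$ is standard Gaussian given the past.

Suppose that the past is quiet under $D$ and that round $t$ has passed Step~3. Then $|S_t|\ge0.49m$. The sets $S_t,S_t'$ agree outside $j$. By \eqref{eq:gate}, all records selected in either bank, including $X_j'$ if it is selected, lie within $1.04$ of the center $\mu_{t-1}$ computed from $D$. Each of $\mu_t,\mu_t'$ is thus within $2.08/(0.49m)$ of the average over $S_t\setminus\{j\}$. Therefore $\|\mu_t-\mu_t'\|\le9/m$.

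For a function $f$ in the reproducing kernel Hilbert space of $K$, the whitened norm of any finite vector of its values is at most $\|f\|_K$. Indeed, it is the norm of an orthogonal projection of $f$. Also,
\[
\|K(\cdot,\mu)-K(\cdot,\mu')\|_K^2=2-2K(\mu,\mu')\le\|\mu-\mu'\|^2 .
\]
After a quiet past, the quantity $m\sigma\|u_b\|$ is therefore at most $9$, $1$, $18$, and $9\sqrt H$ for Steps~1, 3, 4, and~5, respectively.

Set $\widetilde u_b=u_b$ after a quiet past, and $\widetilde u_b=0$ otherwise. These vectors are predictable, and
\[
\sum_b\|\widetilde u_b\|^2\le\frac{487H}{m^2\sigma^2}\le2\rho .
\]
The exponential martingale bound gives
\[
\mathbb P\Bigl\{\sum_b\langle\widetilde u_b,Z_b\rangle>2\sqrt{\rho\log(2/\delta)}\Bigr\}\le\delta/2 .
\]
Since $\varepsilon=\rho+2\sqrt{\rho\log(2/\delta)}$, this and \eqref{eq:quiet} imply $\mathbb P(\mathcal L>\varepsilon)\le\delta$. The DP inequality follows for the transcript, and hence for the output.

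\medskip\noindent\textbf{Progress.}
Let $D\in\Dm$, and consider a quiet run. Put $V(S,y)=\sum_{i\in S}(1-\|X_i-y\|^2)\le|S|$. By \eqref{eq:gate} and \eqref{eq:hyst}, $V(S_1,q)\ge3m/4$. By \eqref{eq:hyst}, entering records have nonnegative terms and leaving records have nonpositive terms. Thus $V(S_t,\mu_{t-1})\ge V(S_{t-1},\mu_{t-1})$. Moreover,
\begin{equation}
V(S_t,\mu_t)=V(S_t,\mu_{t-1})+|S_t|\,\|\mu_t-\mu_{t-1}\|^2
\ge V(S_t,\mu_{t-1})\bigl(1+\|\mu_t-\mu_{t-1}\|^2\bigr).
\label{eq:progress}
\end{equation}
It follows that $|S_t|\ge3m/4$, so Step~3 never stops the run. A round in which the movement test does not stop the run moves by more than $h$. If $H=\lceil m\sqrt\rho\,\rceil$, then $Hh^2\ge512\Lambda$, and $H$ such rounds would give $V\ge(3m/4)(1+h^2)^H>n$. Hence either the movement test stops the run, or the run completes $T$ rounds.

\medskip\noindent\textbf{Risk.}
Identical records have identical membership histories. By \eqref{eq:gate}, the region
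\[
\Omega_t=\ball(\mu_{t-1},1-4h)\cup\{X_i:i\in S_t\}
\]
therefore contains exactly the records in $S_t$, and it lies in $\ball(\mu_{t-1},1+4h)$. If the movement test never stops the run, then $(\mu_t)_{t\le T}$ is a $4h$-trajectory. If it stops the run at round $t$, then $\|\mu_t-\mu_{t-1}\|\le3h$. Remaining at $\mu_{t-1}$ with gate $\Omega_t$ until time $T$ again gives a $4h$-trajectory. In both cases $\err_D(Y)\le4h+\|\xi\|$. Consequently,
\[
\E[\err_D(Y)^2]\le32h^2+\frac{2d\sigma^2}{H}+\frac1{n^2}\le C\,\frac{d+\Lambda H}{\rho m^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:unrestricted}}

\begin{proof}
(i) Every clean endpoint lies in $\ball(q,T)$. Take a $(1/m)$-net $\mathcal W$ of this ball with $|\mathcal W|\le(3Tm)^d$. For $w\in\mathcal W$, let $k_D(w)$ be the least number of replacements that produce a bank $D'$ with $\|z_T(D')-w\|\le1/m$. Let it be $n$ if no such bank exists. This score has sensitivity one and minimum zero. Sampling $Y=w$ with probability proportional to $e^{-\varepsilon k_D(w)/2}$ is $(\varepsilon,0)$-DP, and
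\[
\mathbb P\{k_D(Y)\ge2(\log|\mathcal W|+u)/\varepsilon\}\le e^{-u}\qquad(u\ge0).
\]
It suffices to show that $\err_D(w)\le(13k+1)/m$, where $k=k_D(w)$.

This is trivial if $k>m/4$. Otherwise take the corresponding bank $D'$. The function $\sum_i(1-\|X_i'-z\|^2)_+$ is at least $9m/16$ at $q$. By the identity in \eqref{eq:progress}, it does not decrease along the clean trajectory of $D'$. Each gate of that trajectory therefore contains at least $5m/16$ unchanged records. Its averages in $D$ and in $D'$ are each within $2k/(5m/16)$ of the average of these records, so they differ by at most $13k/m$. Replacing the last state by $w$ proves the claim.

(ii) We use Theorem~1.1 of \citet{steinke}. It applies when $\varepsilon=O(1)$, $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$, and $u\le1/10$. If an $(\varepsilon,\delta)$-DP mechanism with values in $[-1,1]^d$ estimates the mean of any $n$ vectors in $\{\pm1\}^d$ with expected $\ell_1$ error at most $ud$, then $n=\Omega(\sqrt{d\log(1/\delta)}/(\varepsilon u))$.

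Scale such vectors by $1/(8\sqrt d)$ to obtain a bank in $\Dm$. For $\alpha\le1/4$, induction shows that every $\alpha$-trajectory stays in $\ball(0,3/8)$ and that all of its gates contain all records. Its endpoint is thus within $\alpha$ of the mean. Project $M(D)$ onto the scaled cube, which has diameter $1/4$. The result is always within $\err_D(M(D))$ of the mean. Undoing the scaling gives expected $\ell_1$ error at most $8d\sqrt{\Risk(M)}$. The cited bound now gives the claim.
\end{proof}

\section{Simulation of Counting Programs by LSR Retrieval}
\label{app:simulation}

In this appendix and the next, $\omega>0$ is a sufficiently small constant and $m$ is sufficiently large in terms of $\omega$. Constants in $O(\cdot)$ are absolute. Let
\[
N=2^\kappa\le m^{2/5},\qquad b=\lceil m^{\omega^2}\rceil,\qquad B=\lceil m^\omega\rceil,
\]
and let $L$ be the least positive integer with $B^L\ge Nb$. Then $L\le1/\omega$ and $B^L\le NbB$.

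Let $s\in\{0,1\}^N$ be indexed by $i\in\{0,1\}^\kappa$. For $p\in\{0,1\}^\kappa$ and $\theta\in\{0,\ldots,\kappa\}$, put
\[
\cnt_s(p,\theta)=\bigl|\{i:s_i=1,\ \langle i,p\rangle\ge\theta\}\bigr|.
\]
A \emph{program} has a state $w\in\{0,1\}^b$, initially zero. Three disjoint groups of state bits specify a query $(p,\theta,v)$. The first is $p$, the second consists of $\kappa$ bits with sum $\theta$, and the third is an integer $0\le v<2N$ in binary. In each round the program receives an answer bit. A fixed circuit of at most $b$ NOR gates then computes the next state from $w$ and this bit. A run has \emph{tolerance} $k$ if the answer is $1$ whenever $\cnt_s(p,\theta)-v>k$, and $0$ whenever $\cnt_s(p,\theta)-v<-k$.

\begin{lemma}[Simulation]
\label{lem:simulation}
Suppose $d\ge m^{C\omega}$ and $T\ge Nm^{C\omega}$. From a program and $s$, one can compute in time polynomial in $m$ and $d$ a bank $D(s)\in\Dm$ of $2m$ records, in which each bit $s_i$ affects only one record. There is a decoding map, which thresholds coordinates and does not depend on $s$, with the following property. For $\alpha\le N/m$, the endpoint of every $\alpha$-trajectory decodes to the state after $B^L$ rounds of a run with tolerance
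\[
m^{C\omega}\bigl(m\alpha+N^3/m+1\bigr).
\]
\end{lemma}

We construct a Boolean network, express its updates by inner products, and realize those inner products by records.

\subsection{A network with resettable levels}

The network has levels $\ell=0,\ldots,L$. Each neuron $j$ has a bit $x_j$ and an integer-valued input $u_j(x)$. This input is a linear function of the other bits minus an offset $o_j\in\{0,1\}$. Each level has a linear reset signal $R_\ell(x)$. All neurons update simultaneously:
\begin{equation}
x_j\leftarrow
\begin{cases}
0,&R_\ell(x)=1,\\
\max\{x_j,\mathbf 1\{u_j(x)\ge1\}\},&R_\ell(x)=0,
\end{cases}
\qquad j\text{ in level }\ell .
\label{eq:rule}
\end{equation}
The only exception is the comparator defined below.

Each level is a sequence of layers, and each layer contains a \emph{clock} neuron. A \emph{register} is a layer $Z$ with neurons $Z[0],\ldots,Z[b]$, where $Z[0]$ is the clock. It \emph{holds} $w$ if its bits are $(1,w)$. The first and last layers of level $\ell$ are registers, denoted $\mathrm{In}_\ell$ and $\mathrm{Out}_\ell$.

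\medskip\noindent\textbf{Level 0 performs one round.}
Its clocks are $\clk_0=\mathrm{In}_0[0],\clk_1,\clk_2,\ldots$, and $\clk_l$ has input $\clk_{l-1}$ for $l\ge1$.
\begin{itemize}
\item Layer~1 contains only its clock.
\item Layer~2 contains the \emph{comparator} $*$, with $u_*=\clk_1-\clk_2$. When $u_*=1$, it is set to the answer bit. Otherwise it follows \eqref{eq:rule}.
\item Layer~3 contains a copy of the comparator, with input $x_*$.
\item Each subsequent layer $l$ before the last contains one NOR gate, with input $\clk_{l-1}-\clk_l-x_{j'}-x_{j''}$. The arguments $j',j''$ are state bits in $\mathrm{In}_0$, the copy of the comparator, or earlier gates.
\item In the last layer $l$, a state bit has input $\clk_{l-1}+x_{j'}-1$, where $j'$ carries the corresponding output of the circuit.
\end{itemize}

\noindent\textbf{Level $\ell\ge1$ calls level $\ell-1$ exactly $B$ times.}
It consists of registers $Z_0=\mathrm{In}_\ell,Z_1,\ldots,Z_{4B+1}=\mathrm{Out}_\ell$. If $4\nmid l$, then $Z_l[e]$ has input $Z_{l-1}[e]$. For $c=0,\ldots,B-1$, the \emph{read neuron} $Z_{4c+4}[e]$ has input
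\[
Z_{4c+3}[0]+\mathrm{Out}_{\ell-1}[e]-\mathbf 1\{e\ne0\}Z_{4c+4}[0]-1 .
\]
The lower level is controlled by
\[
R_{\ell-1}=\sum_{c=0}^{B-1}\bigl(Z_{4c+1}[0]-Z_{4c+2}[0]\bigr),\qquad
u_{\mathrm{In}_{\ell-1}[e]}=\sum_{c=0}^{B-1}\bigl(Z_{4c+2}[e]-Z_{4c+3}[e]\bigr).
\]
The top level has $R_L=0$ and zero input to $\mathrm{In}_L$. In the initial configuration $x^0$, only $\mathrm{In}_L[0]$ is on.

\medskip\noindent\textbf{Execution.}
Suppose $Z_{4c}$, with $c<B$, has just come to hold $w$. After one step, $Z_{4c+1}$ holds $w$ and the reset signal is on. After two steps, level $\ell-1$ is zero and $Z_{4c+2}$ holds $w$. After three steps, $Z_{4c+3}$ and $\mathrm{In}_{\ell-1}$ hold $w$, and both control signals are zero. The read register waits until $\mathrm{Out}_{\ell-1}$ holds a state and copies it one step later. It is then frozen by its own clock.

Induction on $\ell$ gives the following description, whatever the answer bits are. The layers of a level fire in order, each in a single step, and remain unchanged until the level is reset. A level is reset only when it is zero or finished, and in those conditions it sends no control signal. Level $\ell$ performs $B^\ell$ rounds in $t_\ell$ steps, where $t_0\le b+4$ and $t_\ell=B(t_{\ell-1}+4)+1$. So after $t_L\le Nm^{O(\omega)}\le T$ steps, $\mathrm{Out}_L$ permanently holds the final state. The network has $J\le m^{2\omega}$ neurons, with $O(Bb)$ in each level.

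Call $j$ a \emph{parent} of $j'$, and $j'$ a \emph{child} of $j$, if $x_j$ occurs in the input or the reset signal of $j'$. The description above implies three facts throughout the execution.
\begin{itemize}
\item[(a)] Reset signals and the inputs of the registers $\mathrm{In}_\ell$ lie in $\{0,1\}$.
\item[(b)] If a neuron is on, so is each parent in its own level that has a positive coefficient.
\item[(c)] If $x_j=0$ and $u_j\ge1$, then all children of $j$ in its own level are off.
\end{itemize}

\subsection{Encoding the updates by inner products}

Let $C_0$ be a large absolute constant. Put
\[
\varrho=C_0b\sqrt B,\qquad A_\ell=A_0\varrho^\ell,\qquad
\nu_\ell=\frac{A_{\ell-1}}{C_0^2bB\varrho}\quad(\ell\ge1),\qquad \varsigma=\sqrt{2\kappa+1},
\]
and choose $A_0$ so that $\nu_1=Nm^{3\omega-1}$. A neuron $j$ in level $\ell$ has gain $g_j=\nu_\ell$ if it is a read neuron, and $g_j=A_\ell/(C_0b)$ otherwise. All gains are at least $\nu_1$.

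Assign one coordinate of $\R^d$ to each neuron. Define the linear map $\psi(x)=\sum_jx_j\psi_j$ through its coordinates: for $j$ in level $\ell$,
\[
\psi(x)[j]=A_\ell x_j+g_j\bigl(u_j(x)+o_j\bigr)-4A_\ell R_\ell(x)-\mathbf 1\{j=*\}\frac{v}{m\varsigma}.
\]
Here $v$ is read in binary from $\mathrm{In}_0$, and all remaining coordinates are zero. We count the bits of $v$ as further parents of $*$, with negative coefficients. Facts (b) and (c) still hold.

The vector $\psi_j$ has entry $A_\ell$ at $j$, and its other nonzero entries are at the children of $j$. There are $O(b)$ children in level $\ell$, with entries $O(A_\ell/(C_0b))$. There are $O(Bb)$ children in level $\ell-1$, with entries at most $5A_{\ell-1}$ in absolute value. There are at most $B$ children in level $\ell+1$, with entries $\nu_{\ell+1}$. Hence
\begin{equation}
A_\ell\le\|\psi_j\|\le2A_\ell .
\label{eq:norm}
\end{equation}
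Set $\vartheta_j=g_j(o_j+1/2)$ for $j\ne*$, set $\vartheta_*=g_*$, and define
\[
\phi_j(x)=\frac{\langle\psi_j,\psi(x)\rangle}{A_\ell}-\vartheta_j
=\psi(x)[j]-\vartheta_j+\sum_{j'\ne j}\frac{\psi_j[j']\,\psi(x)[j']}{A_\ell}.
\]

\begin{lemma}[Margins]
\label{lem:margin}
Let $x$ occur in an execution. If $u_*(x)=1$, then $\phi_*(x)=-v/(m\varsigma)$. In every other case, $\phi_j(x)\ge\nu_1/4$ if \eqref{eq:rule} sets $x_j$ to one, and $\phi_j(x)\le-\nu_1/4$ if it sets $x_j$ to zero.
\end{lemma}

\begin{proof}
Implied constants in this proof do not depend on $C_0$. By (a), the coordinates of $\psi(x)$ in level $\ell$ have absolute value at most $6A_\ell$. If $R_\ell=0$, the coordinate of a neuron $j'$ is positive when $j'$ is on, and has absolute value at most $2g_{j'}$ when $j'$ is off.

First consider children in other levels. Read neurons have none. For any other neuron $j$ in level $\ell$, such children contribute to $\phi_j$ at most
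\[
O\!\left(\frac{BbA_{\ell-1}^2}{A_\ell}\right)+O\!\left(\frac{B\nu_{\ell+1}A_{\ell+1}}{A_\ell}\right)=O(g_j/C_0)
\]
in absolute value, where terms for nonexistent levels are omitted. Children in level $\ell$ always contribute $O(A_\ell/C_0)$. Thus $\phi_j\le-2A_\ell$ if $R_\ell=1$. Likewise, $\phi_j\ge A_\ell/2$ if $R_\ell=0$ and $x_j=1$.

Now let $R_\ell=0$, $x_j=0$, and $j\ne*$, and consider the children in level $\ell$. By (b), those that are on make a nonpositive contribution. By (c), none is on if $u_j\ge1$. If $j$ is not a read neuron, those that are off contribute $O(bg_j^2/A_\ell)=O(g_j/C_0)$. If $j$ is a read neuron, its copy in the next register is off and has coordinate exactly zero. Its other children are read neurons of gain $g_j$, so the same bound holds. Altogether,
\[
\phi_j=g_j(u_j-1/2)+O(g_j/C_0)-P_j,
\]
where $P_j\ge0$, and $P_j=0$ if $u_j\ge1$. Since $u_j$ is an integer, the claim follows for large $C_0$.

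Finally, let $j=*$ be off and $R_0=0$. This includes the case $u_*=1$. The only child of $*$ is its copy, whose coordinate is zero. Hence $\phi_*=g_*(u_*-1)-v/(m\varsigma)$, with $u_*\in\{0,1\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simulation}}

\begin{proof}
\textbf{The bank.}
Reserve $\kappa$ further coordinates. For $i\in\{0,1\}^\kappa$, let $\pi_i$ have entry $1$ at $*$, entry $i_l$ at the $l$th bit of $p$ in $\mathrm{In}_0$, entry $-1$ at each of the $\kappa$ bits of $\theta$ in $\mathrm{In}_0$, and entry $1-i_l$ at the $l$th reserved coordinate. Its other entries are zero, so $\|\pi_i\|=\varsigma$. The bank consists of:
\begin{itemize}
\item $m$ records at the origin;
\item for each neuron $j$, in level $\ell$, exactly $\lceil m\|\psi_j\|\rceil$ copies of
$\bigl(1+\vartheta_jA_\ell/\|\psi_j\|\bigr)\psi_j/\|\psi_j\|$;
\item for each $i$, one \emph{private record}, which is $(1-A_0/(2\varsigma))\pi_i/\varsigma$ if $s_i=1$, and a fixed point of norm $3$ if $s_i=0$;
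\item enough further copies of that distant point to make $2m$ records.
\end{itemize}
The query is $\psi(x^0)$. Put
\[
\Sigma=\sum_j\|\psi_j\|+\frac{N+J}m,\qquad \eta=\alpha+\Sigma^2+\frac Jm .
\]
We have $A_0\le Nm^{O(\omega)-1}$ and $\varrho^L=(C_0b)^LB^{L/2}\le\sqrt N\,m^{O(\omega)}$. Therefore
\begin{equation}
\Sigma\le N^{3/2}m^{O(\omega)-1}=o(1),\qquad \Sigma^2=o(N/m),\qquad \eta+N/m=o(\nu_1/\varsigma),
\label{eq:scales}
\end{equation}
where we used $N\le m^{2/5}$ and $\alpha\le N/m$. In particular, the records fit in the bank, and the origin is within $1/2$ of the query.

\medskip\noindent\textbf{Gates and averages.}
For a unit vector $\mathbf e$, a number $|\vartheta|\le\Sigma$, and $\|y\|\le3\Sigma$,
\[
\|(1+\vartheta)\mathbf e-y\|=1+\vartheta-\langle\mathbf e,y\rangle+O(\Sigma^2).
\]
Call $\langle\mathbf e,y\rangle-\vartheta$ the \emph{score} at $y$ of the record $(1+\vartheta)\mathbf e$. Every admissible gate at $y$ contains this record if its score exceeds $C\eta$, and excludes it if its score is below $-C\eta$. Every such gate contains the origin and excludes the distant point.

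Consider an $\alpha$-trajectory with $\|y_{t-1}\|\le3\Sigma$. The gate $\Omega_t$ contains either all or none of the copies for neuron $j$. Let $x^t_j$ indicate which, and let $\Gamma_t$ index the private records in $\Omega_t$. The gate contains $m(1+O(\Sigma))$ records, so
\begin{equation}
y_t=\psi(x^t)+\frac1{m\varsigma}\sum_{i\in\Gamma_t}\pi_i+O(\eta),
\label{eq:state}
\end{equation}
with the error measured in Euclidean norm. At most $m\Sigma$ of these records are nonzero, and each has norm at most $2$. Hence $\|y_t\|\le2\Sigma+\alpha\le3\Sigma$. By induction, \eqref{eq:state} holds for every $t\ge0$, with $\Gamma_0=\varnothing$.

\medskip\noindent\textbf{The bits follow the network.}
By \eqref{eq:scales} and \eqref{eq:state}, $\|y_t-\psi(x^t)\|=o(\nu_1/\varsigma)$. The score at $y_t$ of a record for neuron $j$ is therefore
\[
\frac{A_\ell}{\|\psi_j\|}\,\phi_j(x^t)+o(\nu_1).
\]
By \eqref{eq:norm}, Lemma~\ref{lem:margin}, and induction, $(x^t)$ is an execution of the network for some sequence of answer bits.

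\medskip\noindent\textbf{The answers are accurate.}
Suppose that $\clk_0=1$ and $\clk_1=0$ at time $t$. The control signals into level~0 are then zero. So the coordinates of $\psi(x^t)$ on $\mathrm{In}_0$ are $A_0$ times its bits. If $s_i=1$, the score of private record $i$ at $y_t$ is
\[
\frac{A_0}{\varsigma}\Bigl(\langle i,p\rangle-\theta+\frac12\Bigr)+o(\nu_1/\varsigma).
\]
Thus $|\Gamma_{t+1}|=\cnt_s(p,\theta)$. At time $t+1$ we have $u_*=1$. Also, $\langle\psi_*,\pi_i\rangle=A_0$ for all $i$. By Lemma~\ref{lem:margin} and \eqref{eq:state}, the comparator's score at $y_{t+1}$ is
\[
\frac{A_0}{\|\psi_*\|}\cdot\frac{\cnt_s(p,\theta)-v}{m\varsigma}+O(\eta).
\]
The run therefore has tolerance $O(m\varsigma\eta)\le m^{O(\omega)}(m\alpha+N^3/m+1)$.

To decode the endpoint, threshold its coordinates on $\mathrm{Out}_L$ at $A_L/2$. Finally, translate the construction so that the query is $0$. Round each distinct location to a rational point within distance $m^{-2}$. The term $J/m$ in $\eta$ absorbs this rounding.
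\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

Let $\tau_0=\min\{\tau,2/5\}$. It suffices to show, for each $0<\gamma\le\tau_0$, that
\begin{equation}
\Risk(M)\le m^{\tau_0-2-\gamma}
\label{eq:contrary}
\end{equation}
fails for all large $m$. Let $N=2^\kappa$ be the largest power of two not exceeding $m^{\tau_0-\gamma/4}$. Choose $\omega$ sufficiently small in terms of $a$ and $\gamma$. Then Lemma~\ref{lem:simulation} applies, and \eqref{eq:contrary} gives $\Risk(M)\le2Nm^{-2-3\gamma/4}$.

\subsection{Fourier test functions}

Draw $s$ uniformly, and put
\[
f(p)=\sum_i(2s_i-1)(-1)^{\langle i,p\rangle},\qquad M_0=\bigl\lceil2\sqrt{N\log N}\,\bigr\rceil .
\]
Let $\bar f$ be $f$ clipped to $[-M_0,M_0]$. By Hoeffding's inequality and a union bound, $\mathbb P(\bar f\ne f)\le2/N$.

For $0\le l\le\kappa$ and $i\in\{0,1\}^\kappa$, define the \emph{test function of order $l$}
\[
\chi_{l,i}(p)=\prod_{e\le l}(-1)^{i_ep_e}\prod_{e>l}\mathbf 1\{p_e=i_e\}.
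\]
It has $2^l$ nonzero entries, each equal to $\pm1$. Inner products of functions of $p$ are unnormalized sums. Fourier inversion gives
\begin{equation}
\langle\chi_{\kappa,i},f\rangle=N(2s_i-1).
\label{eq:inversion}
\end{equation}
If $i,i'$ differ only in coordinate $l\ge1$, with $i_l=0$, then
\begin{equation}
\chi_{l,i}=\chi_{l-1,i}+\chi_{l-1,i'},\qquad
\chi_{l,i'}=\chi_{l-1,i}-\chi_{l-1,i'} .
\label{eq:butterfly}
\end{equation}
Every test function has the form $\chi(p)=\prod_{e=1}^\kappa\beta_{e,p_e}$. It is thus described by $2\kappa$ numbers $\beta_{e,0},\beta_{e,1}\in\{-1,0,1\}$.

\subsection{The encrypted program}

We use the encryption scheme of \citet{gsw}, with the asymmetric noise analysis of \citet{bv}. Let $\lambda=\lceil m^{\omega^2/10}\rceil$, and let $Q$ be the least power of two with $Q\ge\lambda^{30/\omega^2}$. Thus $Q\ge m^3$, and $Q$ is polynomial in $\lambda$.

Let $G=I_{\lambda+1}\otimes(1,2,\ldots,Q/2)$, a matrix with $W=(\lambda+1)\log_2Q$ columns. For $\mathbf C\in\mathbb Z_Q^{(\lambda+1)\times W}$, let $G^{-1}(\mathbf C)\in\{0,1\}^{W\times W}$ be its binary expansion, so that $G\,G^{-1}(\mathbf C)=\mathbf C$. A key is $\mathbf k=(-\mathbf z,1)$. An encryption of $\beta$ is $\mathbf A+\beta G$, where the columns of $\mathbf A$ are fresh LWE samples with secret $\mathbf z$. By Assumption~\ref{ass:lwe}, the encrypted descriptions of any two test functions are indistinguishable to circuits of size polynomial in $m$, since both are indistinguishable from uniform matrices.

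Say that $\mathbf C$ \emph{encodes} $\beta$ with noise $u$ if $\mathbf k^\top\mathbf C=\beta\mathbf k^\top G+\mathbf e^\top$ modulo $Q$, where $\|\mathbf e\|_\infty\le u$. Let $\mathbf C$ be a fresh encryption of $\beta\in\{-1,0,1\}$, and let $\mathbf C'$ encode $\beta'$ with noise $u$ and error vector $\mathbf e'$. Then
\[
\mathbf k^\top\mathbf C\,G^{-1}(\mathbf C')=\beta\beta'\mathbf k^\top G+\beta\mathbf e'^\top+\mathbf e^\top G^{-1}(\mathbf C').
\]
So $\mathbf C\,G^{-1}(\mathbf C')$ encodes $\beta\beta'$ with noise $u+\lambda W$. From $p$ and an encrypted description of $\chi$, one can therefore compute, without the key, a matrix $\mathbf C_p$ that encodes $\chi(p)$ with noise $\kappa\lambda W$.

For integers $|\widehat f(p)|\le M_0$, the matrix $\sum_p\widehat f(p)\mathbf C_p$ encodes $\langle\chi,\widehat f\rangle$. For large $m$, both the absolute value of this integer and the noise are at most $m$. The key holder recovers the integer exactly by rounding in a column where $\mathbf k^\top G$ has a power of two in $[4m,8m)$.

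\medskip\noindent\textbf{The program.}
Four test functions $\chi^1,\ldots,\chi^4$ are encrypted under independent keys, and the ciphertexts are built into the circuit. For each $p$ in turn, the program estimates $\cnt_s(p,\theta)$ for $\theta=0,\ldots,\kappa$ by binary search on $[0,N]$. In a run with tolerance $k$, the true count remains within $k$ of the search interval. So $\kappa$ rounds give an error of at most $k+1$. The program substitutes these estimates into the identity
\[
f(p)=2\cnt_s(p,0)+4\sum_{\theta=1}^\kappa(-1)^\theta\cnt_s(p,\theta)-N\mathbf 1\{p=0\}
\]
and clips the result to $[-M_0,M_0]$. This gives an integer $\widehat f(p)$ with
\[
|\widehat f(p)-\bar f(p)|\le\min\{2M_0,(4\kappa+2)(k+1)\}.
\]
For each of the four test functions, it adds $\widehat f(p)\mathbf C_p$ to an accumulator. It finishes within $N\kappa(\kappa+1)\le B^L$ rounds and then keeps its state fixed. Its state and circuit have size $\lambda^3(\log m)^{O(1)}\le b$.

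\subsection{Reconstruction from four values}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a quadruple $(\chi^1,\ldots,\chi^4)$, consider the following experiment. Draw $s$ and the keys, encrypt the test functions, build $D(s)$ by Lemma~\ref{lem:simulation}, and compute $Y=M(D(s))$. Decode $Y$, and decrypt the four accumulators to integers $a_1,\ldots,a_4$. If $\chi^j$ has order $l$, let $E_j$ be $a_j-\langle\chi^j,\bar f\rangle$ clipped to $[-2^{l+1}M_0,2^{l+1}M_0]$.

\medskip\noindent\textbf{Consistency within one run.}
Let $\mathcal G$ be the event $\err_{D(s)}(Y)<N/(2m)$. By Markov's inequality,
\[
\mathbb P(\mathcal G^c)\le\zeta:=8m^{-3\gamma/4}/N .
\]
On $\mathcal G$, apply Lemma~\ref{lem:simulation} with $\alpha=\err_{D(s)}(Y)+1/m$. It gives a single vector $\Delta=\widehat f-\bar f$ such that
\begin{equation}
E_j=\langle\chi^j,\Delta\rangle\quad(j=1,\ldots,4),\qquad
\|\Delta\|_\infty\le m^{O(\omega)}\bigl(m\err_{D(s)}(Y)+N^3/m+1\bigr).
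\label{eq:consistent}
\end{equation}
The clipping of $E_j$ is inactive because $\|\Delta\|_\infty\le2M_0$. We use only the existence of $\Delta$, and never need to compute it.

\medskip\noindent\textbf{No signaling between the four values.}
Take two quadruples that agree in position $j$. For large $m$, the two values of $\E E_j^2$ differ by at most $1/m$, uniformly over the quadruples.

To see this, change the other positions one at a time. A distinguisher receives the ciphertexts for the position being changed. It draws $s$ and the other three keys itself, builds the bank, runs $M$, and computes $E_j$ using key $j$. It accepts with probability $E_j^2/2^{\lceil\log_2(4N^2M_0^2)\rceil}$. Since $M$ is efficient, the distinguisher has polynomial size, with the quadruples as advice. A difference of $1/(3m)$ in $\E E_j^2$ for infinitely many $m$ would contradict Assumption~\ref{ass:lwe}. This is the only use of efficiency.

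Define $V(\chi)=\E E_1^2$ in the experiment $(\chi,\chi,\chi,\chi)$. In that experiment, \eqref{eq:consistent} gives $E_1=\cdots=E_4$ on $\mathcal G$. Also, $1/m\le\zeta M_0^2$. Hence, in \emph{any} experiment in which $\chi^j=\chi$ has order $l$,
\begin{equation}
\E E_j^2=V(\chi)+O(\zeta4^lM_0^2).
\label{eq:nosignal}
\end{equation}

\noindent\textbf{The parallelogram recursion.}
Let $V_l$ be the average of $V(\chi_{l,i})$ over $i$. A test function of order zero selects one entry of $\Delta$. We have $(N^3/m)^2\le Nm^{-5\gamma/4}$ and $1\le2Nm^{-3\gamma/4}$. So \eqref{eq:consistent} and the assumed risk bound give
\[
V_0\le Nm^{-3\gamma/4+O(\omega)}+4\zeta M_0^2\le Nm^{-\gamma/2}+4\zeta M_0^2 .
\]
For $i,i'$ as in \eqref{eq:butterfly}, consider the experiment $(\chi_{l-1,i},\chi_{l-1,i'},\chi_{l,i},\chi_{l,i'})$. On $\mathcal G$, we have $E_3=E_1+E_2$ and $E_4=E_1-E_2$. Therefore
\[
E_3^2+E_4^2=2E_1^2+2E_2^2\qquad\text{on }\mathcal G .
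\]
Take expectations, bound the contribution of $\mathcal G^c$ by the clipping levels, apply \eqref{eq:nosignal}, and average over the pairs $i,i'$. This yields
\[
V_l\le2V_{l-1}+C\zeta4^lM_0^2 .
\]
Iterating up to $l=\kappa$,
\[
V_\kappa\le NV_0+2C\zeta N^2M_0^2
\le N^2\bigl(m^{-\gamma/2}+O(m^{-3\gamma/4}\log m)\bigr)=o(N^2).
\]

\noindent\textbf{Conclusion.}
Fix $i$ with $V(\chi_{\kappa,i})\le V_\kappa$, and run the experiment with $\chi_{\kappa,i}$ in all four positions. With probability $1-o(1)$, both $|E_1|<N$ and $\bar f=f$. In that case the clipping of $E_1$ is inactive, and \eqref{eq:inversion} shows that the sign of $a_1$ is $2s_i-1$.

Now condition on the keys, the ciphertexts, and all bits of $s$ except $s_i$. The bit $s_i$ is still uniform, its two values give neighboring banks, and $a_1$ is a fixed function of $M(D(s))$. Adding the two DP inequalities shows that any guess of $s_i$ from the output is correct with probability at most $(e^\varepsilon+\delta)/(1+e^\varepsilon)$. This is bounded away from one. Hence \eqref{eq:contrary} fails for all large $m$.
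\end{proof}

\end{document}
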